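\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem*{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Hausdorff measure of the borderline Whittle--Mat\'ern field]{Hausdorff measure of the generalized Whittle--Mat\'ern random field at the borderline of differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the generalized Whittle--Mat\'ern field on $\R^n$ in the borderline case $\alpha\gamma=(n+2)/2$, which contains Whittle's planar field. Lim and Teo showed that its graph has dimension $n$. We sharpen this to a description of its Hausdorff measures, and find that the graph has an exact gauge function if and only if $n\le2$. For $n\ge3$ and an arbitrary gauge, a series test decides whether the measure is zero or non-$\sigma$-finite. For $n=2$ we obtain such a test under monotonicity conditions on the gauge. In particular, $r^2(\log\frac1r)^{-1/2}\exp(a\sqrt{\log\log(1/r)})$ gives measure zero for $a<2$ and non-$\sigma$-finite measure for $a\ge2$. The same tests apply to the level set at any fixed level. For $n\le2$ we construct an oscillating gauge for which the measure of the graph over each Borel set is a fixed multiple of the Lebesgue measure of that set.
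\end{abstract}

\maketitle

\section{Introduction}
Gaussian random fields are standard models of rough surfaces in geostatistics and the environmental sciences, where the graph of the field represents the surface and the level sets are its contours. The covariance family of Whittle \cite{Wh} and Mat\'ern \cite{Ma} is a common choice because its smoothness can be adjusted \cite{St}. Lim and Teo \cite{LT} extended it to the generalized Whittle--Mat\'ern (GWM) field on $\R^n$, which has two fractional orders $\alpha$ and $\gamma$. They found three regimes for the variogram at small lags, and deduced that the graph has Hausdorff dimension $n+1-\min\{H,1\}$, where $H=\alpha\gamma-n/2$.

A finer description of a graph is given by its Hausdorff measures with respect to gauge functions. For $H>1$ the graph is a $C^1$ surface, and $r^n$ is an exact gauge. For fields of index $H<1$ there is a well developed theory based on local nondeterminism. Xiao \cite{X1} found the exact gauge for the graph of fractional Brownian motion, and level sets were treated by Xiao \cite{X2} and by Baraka and Mountford \cite{BM}. More recent results on ranges and level sets \cite{Lee,HLX} also require an index below one. The borderline $H=1$ lies outside this theory, although it contains the planar field with which Whittle began the subject. There the field is not differentiable, yet its graph has the dimension of a smooth surface. As far as we know, only the dimension of this graph has been determined (see \cite{LT}, and \cite{XX} for dimension formulas in anisotropic models).

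The closest results concern Zygmund functions of one variable, whose slopes at successive scales behave like a random walk \cite{AP,Mak}. Mauldin and Williams \cite{MW} proved that real Zygmund functions have graphs of $\sigma$-finite length. Housworth \cite{Ho} used planar Brownian motion conditioned to be transient to construct a complex valued Zygmund function for which this fails. Stopping time arguments for slopes in several variables appear in \cite{DLN}.

In this paper we take from these works the idea of following the slope across scales, and turn it into necessary and sufficient conditions for the borderline GWM field. The size of the graph and of the level sets is governed by an optimal stopping problem for a Gaussian random walk in $\R^n$. We decide when its value vanishes, for every gauge if $n\ge3$ and for gauges satisfying monotonicity conditions if $n=2$. None of these gauges is exact. Nevertheless an exact gauge for the graph, of an oscillating kind, exists when $n\le2$.

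Section \ref{s2} recalls the model, states the result and decomposes the field into scales. The stopping problem is studied in Section \ref{s3}, and the sample path properties are deduced in Section \ref{s4}. In Section \ref{s5} the planar test is worked out for Whittle's field. Some remaining questions are mentioned in the last section, and three auxiliary derivations are given in the appendix.

\section{Generalized Whittle--Mat\'ern Model in the Borderline Case}\label{s2}
The GWM field $Y=Y_{\alpha,\gamma}$ is the centered stationary Gaussian field on $\R^n$ with spectral density
\[
S(\omega)=(2\pi)^{-n}\left(|\omega|^{2\alpha}+\lambda^2\right)^{-\gamma},\qquad 0<\alpha\le1,\quad\lambda>0 .
\]
We use its continuous version and assume throughout that $\alpha\gamma=(n+2)/2$. The variogram is then of order $|x|^2\log(1/|x|)$ as $x\to0$ \cite[Section 3]{LT}. We write
\[
\Gr(E)=\{(x,Y(x)):x\in E\},\qquad \LL_u=\{x:Y(x)=u\}.
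\]
Lebesgue measure is denoted by $|E|$, the norm of $L^p(\PP)$ by $\|\cdot\|_p$, and the diameter of $f(Q)$ by $\osc_Qf$. The symbol $\asymp$ means that a ratio lies between two positive constants.

A \emph{gauge} is a deterministic nondecreasing function $\phi$ with $\phi(r)>0$ for $r>0$ and $\phi(0)=\phi(0+)=0$. The Hausdorff measure $\HH^\phi$ is formed from the sums $\sum\phi(\operatorname{diam}E_i)$. The gauge is \emph{exact} for the graph if $0<\HH^\phi(\Gr([0,1]^n))<\infty$ almost surely. We say that $\phi$ has \emph{$d$-profile} $\psi$ if $2^{dk}\phi(2^{-k})\asymp\psi(k)$ for $k=1,2,\dots$. For a positive sequence $\psi$ we consider two alternatives. In both, $\phi$ and $\phi'$ are any gauges with $n$-profile $\psi$ and $(n-1)$-profile $\psi$ respectively.
\begin{itemize}
\item[(Z)] Almost surely $\HH^\phi(\Gr(\R^n))=0$. For each fixed $u$, almost surely $\HH^{\phi'}(\LL_u)=0$.
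\item[(N)] Almost surely, $\Gr(O)$ has non-$\sigma$-finite $\HH^\phi$-measure for every nonempty open set $O$. For each fixed $u$, almost surely, $O\cap\LL_u$ has non-$\sigma$-finite $\HH^{\phi'}$-measure for every open set $O$ meeting $\LL_u$.
\end{itemize}

A function $g:[0,\infty)\to(0,\infty)$ is \emph{admissible} if it is nondecreasing and $e^{-\theta s}g(s)$ is nonincreasing for some $\theta\in(0,1/2)$. A function specified only for large $s$ is extended by a constant. We put $\psi_g(t)=t^{-1/2}g(\log t)$ for $t\ge1$. This is a $d$-profile of the gauge
\[
r^d\left(\log\tfrac1r\right)^{-1/2}g\left(\log\log\tfrac1r\right).
\]

For a general $\psi$ we need a series of Wiener type. For each $l\ge0$ divide $J_j=[4^j,4^{j+1})$ into $4^l$ equal half-open intervals $I$, and put $r(I)=2^{-l}$. These intervals form a tree. Call $I$ \emph{$c$-marked} if it contains an integer $k$ with $\sqrt k\,\psi(k)r(I)\le c$, and set
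\[
W_j(c)=\sum r(I)^n,
\]
the sum being over the maximal $c$-marked intervals in $J_j$.

\begin{theorem}
Let $0<\alpha\le1$, $\lambda>0$ and $\alpha\gamma=(n+2)/2$.

\textup{\textbf{I.}} Let $n\ge3$ and let $\psi$ be any positive sequence. Then \textup{(N)} holds if $\sum_jW_j(1)<\infty$, and \textup{(Z)} holds otherwise. If $\psi=\psi_g$ with $g$ admissible, the series converges if and only if $\int_0^\infty g(s)^{2-n}ds<\infty$.

\textup{\textbf{II.}} Let $n=2$ and $\psi=\psi_g$ with $g$ admissible. Then \textup{(N)} holds if there is a measurable function $b:[0,\infty)\to[1,\infty)$ such that
\begin{equation}\label{test}
\sup_{s\ge0}\frac{\Gamma_b(s)}{g(s)}<\infty,\qquad\text{where}\quad
\Gamma_b(s)=\frac{e^{b(s)}}{b(s)}\exp\int_0^s\frac{dr}{2b(r)},
\end{equation}
and \textup{(Z)} holds otherwise.

\textup{\textbf{III.}} Let $n\le2$, and put $v_1=1$, $v_2=\pi/4$. There is a continuous gauge $\phi_*$, with $\phi_*(2r)\le2^{n+1}\phi_*(r)$, such that almost surely
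\[
\HH^{\phi_*}(\Gr(E))=|E|/v_n\qquad\text{for every Borel set }E\subset\R^n .
\]

In particular, the graph has an exact gauge if and only if $n\le2$.
\end{theorem}

The proof uses a decomposition into scales with finite range of dependence, of the kind familiar for log-correlated fields \cite{JSW}. In the appendix we show that $Y$ can be realized as
\begin{equation}\label{dec}
Y=R+\sum_{j\ge1}a_j\xi_j,\qquad \xi_j(x)=2^{-j}\xi^{(j)}(2^jx),\qquad a_j=\big(1-4^{\alpha(m-j)}\big)_+^{1/2}.
\end{equation}
Here $m$ is a fixed integer, and $R,\xi^{(1)},\xi^{(2)},\dots$ are independent centered stationary isotropic Gaussian fields. The field $R$ is $C^1$. The $\xi^{(j)}$ are copies of a nonzero smooth field $\xi$ whose covariance vanishes at distances greater than one. Put
\[
Y_j=R+\sum_{l\le j}a_l\xi_l,\qquad \FF_j=\sigma(R,\xi_1,\dots,\xi_j).
\]
By isotropy, $\nabla\xi_j(x)=c_0Z_j(x)$, where $c_0>0$ is a constant and $Z_j(x)$ is a standard Gaussian vector independent of $\xi_j(x)$.

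The supremum of any derivative of $\xi$ over a unit cube has Gaussian tails. The maximum of $N$ such suprema therefore has $L^p$ norm at most $C_p(1+\log N)$. Hence, for a cube $Q$ of side at most $2^{-i}$, with $i\ge0$,
\begin{equation}\label{mom}
\Big\|\sup_Q|\nabla^q\xi_j|\Big\|_p\le C_p2^{(q-1)j}\big(1+(j-i)_+\big),\qquad q=0,1,2.
\end{equation}
Summing over the scales, we obtain for $j\ge i$
\begin{gather}
\|\osc_Q\nabla R\|_p+\sum_{l\le j}\|\osc_Q\nabla\xi_l\|_p\le C_p(1+j-i)^2,\label{osc}\\
\Big\|\sup_Q|Y-Y_j|\Big\|_p\le C_p2^{-j}(1+j-i).\label{tail}
\end{gather}
In \eqref{osc} we used $q=2$ for $l\le i$ and $q=1$ for $l>i$. By the Borel--Cantelli lemma, almost surely $Y_j\to Y$ uniformly on each ball $D$, and
\begin{equation}\label{crude}
\sup_D|\nabla R|+\sum_{l\le j}\sup_D|\nabla\xi_l|\le j^3\qquad\text{for all large }j.
\end{equation}

\section{Asymptotic Properties of the Slope Walk}\label{s3}
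Let $B$ be a standard Brownian motion in $\R^n$ starting at $0$. By \eqref{dec}, the slopes $\nabla Y_k(x)$ resemble the walk $c_0B_k$. About $|B_k|$ cubes of side $2^{-k}$ are then needed to cover the graph over one cube of that side. This suggests minimizing $\E[\psi(\tau)|B_\tau|]$. Here and below, $\tau$ is a bounded stopping time of the walk $(B_k)_{k\ge1}$. We distinguish two properties of $\psi$.
\begin{itemize}
\item[(S$_0$)] There is $\delta>0$ such that, for all $k_0$ and $\eps>0$, some $\tau\ge k_0$ satisfies $\psi(\tau)\le\tau^{-\delta}$ and $\E[\psi(\tau)|B_\tau|]\le\eps$.
\item[(S$_+$)] There are $\delta>0$ and a positive sequence $\tilde\psi=o(\psi)$ such that $\tilde\psi(k)=O(k^{-\delta})$ and $\inf_\tau\E[\tilde\psi(\tau)|B_\tau|]>0$.
\end{itemize}
In this section we show that the tests in parts I and II decide between (S$_+$) and (S$_0$). We shall use the stationary Ornstein--Uhlenbeck process $U_s=e^{-s/2}B_{e^s}$.

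\medskip\noindent\textbf{Case I.} Let $n\ge3$. We first record how $W_j(c)$ depends on $c$. Disjoint proper descendants $I$ of an interval $P$ satisfy $\sum r(I)^2\le r(P)^2$ and $r(I)\le r(P)/2$, so that $\sum r(I)^n\le r(P)^n/2$. The parent of a $c$-marked interval is $2c$-marked, and each $2c$-marked interval has a $c$-marked child. It follows that $W_j(c)\le1$ is nondecreasing in $c$, and
\begin{equation}\label{scale}
W_j(2c)\le2^nW_j(c),\qquad W_j(2c)\ge2W_j(c)\ \text{ if $J_j$ is not $c$-marked}.
\end{equation}
In particular, convergence of $\sum_jW_j(c)$ does not depend on $c>0$.

If $\psi=\psi_g$, then $\sqrt k\,\psi(k)\asymp g(j\log4)=o(2^j)$ on $J_j$. For large $j$ the maximal $1$-marked intervals thus tile $J_j$ and have $r(I)\asymp1/g(j\log4)$. Hence $W_j(1)\asymp g(j\log4)^{2-n}$. This gives the integral in part I, which is the one in the Dvoretzky--Erd\H{o}s test for the rate of escape of $B$ \cite{DE}. In particular the series converges for $\psi(k)=k^{-1/4}$.

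Next we claim that, with constants depending only on $n$,
\begin{equation}\label{hit}
q_j(c):=\PP\{\psi(k)|B_k|\le c\text{ for some integer }k\in J_j\}\asymp W_j(c).
\end{equation}
In \eqref{scale} and \eqref{hit} we may allow the value $\psi(k)=\infty$, such $k$ being ignored.

The upper bound is trivial if $J_j$ is $c$-marked. Otherwise each $k$ lies in a maximal marked interval $I$ whose parent is not marked. Then $\psi(k)|B_k|\le c$ forces $|B_k|\le2\sqrt k\,r(I)\le C|I|^{1/2}$. If $t$ is the left endpoint of $I$, this implies $|B_t|\le C|I|^{1/2}+\sup_{t'\in I}|B_{t'}-B_t|$. The last event has probability at most $C(|I|/t)^{n/2}\le Cr(I)^n$, and we sum over $I$.

For the lower bound, choose in each maximal marked $I$ an integer $k_I$ which marks it. The event $E_I=\{|B_{k_I}|\le\sqrt{k_I}\,r(I)\}$ implies the event in \eqref{hit}, and $\PP(E_I)\asymp r(I)^n$. For $|I'|\le|I|$,
\[
\PP(E_I\cap E_{I'})\le Cr(I)^n\left(\frac{|I'|}{|I|+|k_I-k_{I'}|}\right)^{n/2}.
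\]
This follows from the bound on $\PP(E_{I'})$ if $|k_I-k_{I'}|\le|I|$, and from the Gaussian transition density otherwise. The intervals are disjoint, so the sum over such $I'$ is at most
\[
Cr(I)^n|I|^{n/2-1}\int_\R(|I|+|t|)^{-n/2}dt\le Cr(I)^n .
\]
Thus $\sum_I1_{E_I}$ has mean $\asymp W_j(c)$ and second moment at most $CW_j(c)$. The Cauchy--Schwarz inequality completes the proof of \eqref{hit}.

\emph{Suppose that $\sum_jW_j(1)<\infty$.} Put $\psi_1(k)=\min\{\psi(k),k^{-1/4}\}$. By \eqref{hit} and the Borel--Cantelli lemma, $\psi_1(k)|B_k|\to\infty$ almost surely. By Egorov's theorem there are positive numbers $\eta_k\to0$ such that $\inf_k\eta_k\psi_1(k)|B_k|>0$ with positive probability. So (S$_+$) holds with $\tilde\psi(k)=\eta_k\psi_1(k)$.

\emph{Suppose that $\sum_jW_j(1)=\infty$.} Replace $\psi(k)$ by $\infty$ whenever $\psi(k)>k^{-1/4}$. By \eqref{hit} this lowers $q_j(1)$ by a summable amount, so the series still diverges. We construct a stopping time of small cost at which $\psi$ is finite.

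Let $P$ be the transition operator of $U$ over time $\log4$, acting on $L^2$ of the standard Gaussian measure. It is self-adjoint and has norm $1/2$ on functions of mean zero. Let $\mathcal A$ be the complement of the event in \eqref{hit}, and $q=q_j(c)$. Write $Pf=a+h$, where $a$ is the mean of $f$. Since $(a+h)^2\ge a^2/2-h^2$, we have for any $s$
\[
\E[(Pf)^2(U_s);\mathcal A]\le a^2(1-q/2)+2\|h\|^2\le(1-q/2)\|f\|^2 .
\]
The event $\mathcal A$ depends only on $U$ between times $j\log4$ and $(j+1)\log4$. By the Markov property, reversibility and the Cauchy--Schwarz inequality, the operator
\begin{equation}\label{op}
f\longmapsto\E\big[f(U_{(j+2)\log4})1_{\mathcal A}\mid U_{(j-1)\log4}=\cdot\,\big]
\end{equation}
therefore has norm at most $1-q/2$.

Fix $\eta\in(0,1]$ with $q_j(c)\ge4\eta W_j(c)$ for all $j,c$. Let $c_1>0$ be arbitrary. Choose $j_1\ge1$ with $4^{j_1}\ge k_0$ so that $\sum_iW_{j_i}(c_1)=\infty$, where $j_i=j_1+3(i-1)$. Define
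\[
c_{i+1}=c_i\exp\big(\eta W_{j_i}(c_i)\big).
\]
Some $J_{j_i}$ must be $c_i$-marked. Otherwise \eqref{scale} would give $W_{j_i}(c_i)\ge(c_i/2c_1)W_{j_i}(c_1)$ for all $i$, and hence
\[
\frac1{c_i}-\frac1{c_{i+1}}\ge\frac{\eta W_{j_i}(c_i)}{2c_i}\ge\frac{\eta}{4c_1}W_{j_i}(c_1),
\]
although the left side is summable. Let $N$ be the first such $i$, and choose $k'\in J_{j_N}$ with $\sqrt{k'}\psi(k')\le c_N$.

Let $\tau$ be the first $k$ which lies in some $J_{j_i}$, $i<N$, and satisfies $\psi(k)|B_k|\le c_i$. If there is none, let $\tau=k'$. Composing the operators \eqref{op} gives, for $i\le N$ and $s\ge j_i\log4$,
\[
\E[f(U_s);\tau\ge4^{j_i}]\le(c_1/c_i)^2\|f\|.
\]
Using this with $f=1$ and with $f(y)=|y|$, we find
\[
\E[\psi(\tau)|B_\tau|]\le c_1+\sum_{i<N}(c_{i+1}-c_i)\frac{c_1^2}{c_{i+1}^2}+\sqrt n\,c_N\frac{c_1^2}{c_N^2}\le(2+\sqrt n)c_1 .
\]
Hence (S$_0$) holds with $\delta=1/4$.

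\medskip\noindent\textbf{Case II.} Let $n=2$ and $\psi=\psi_g$ with $g$ admissible. Notice that $\psi(e^s)|B_{e^s}|=g(s)|U_s|$. We work first with bounded stopping times $\sigma\ge0$ of $U$. Define
\[
\kappa_r(y)=\frac1{1-e^{-r}}\exp\left(-\frac{|y|^2}{2(e^r-1)}\right),\qquad N_s^a=\kappa_{a-s}(U_s)1_{\{s<a\}}.
\]
For $s<a$, $N_s^a$ is the conditional density of $U_a$ at $0$ divided by its unconditional density. So it is a martingale of mean one on $[0,a)$, and it tends to $0$ almost surely as $s\uparrow a$. By Fatou's lemma $\E N^a_\sigma\le1$. Equality holds if $|U_s|$ is bounded below by a positive constant for $s<\sigma$, since the stopped martingale is then bounded.

Let $V$ be a positive function on $[0,\infty)$ such that $V'>0$ and $\log V'$ is Lipschitz with constant $1/4$. Put
\[
F(s,y)=V(s)+\int_0^\infty V'(s+r)\big(1-\kappa_r(y)\big)dr .
\]
This is an increasing function of $|y|$, and
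\[
F(s,U_s)=V(0)+\int_0^\infty V'(a)(1-N_s^a)\,da.
\]
We have $\E|1-N_\sigma^a|\le2$, and $|1-\kappa_r(y)|\le Ce^{-r}(1+|y|^2)$ for $r\ge1$. Thus Fubini's theorem applies and gives
\begin{equation}\label{sub}
\E F(\sigma,U_\sigma)\ge V(0),\qquad \E|F(0,U_0)|\le V(0)+CV'(0).
\end{equation}
The first relation is an equality under the condition on $\sigma$ just stated. In the appendix we show that, for an absolute constant $C_0$,
\begin{equation}\label{Fest}
\begin{aligned}
\big|F(s,y)-V(s)-2V'(s)\log|y|\big|&\le C_0V'(s),&&0<|y|\le1,\\
F(s,y)&\le V(s)+C_0V'(s)|y|,&&|y|\ge1 .
\end{aligned}
\end{equation}

Set $b_0=6+C_0$. We choose $V$, together with a function $b>b_0$, by solving
\begin{equation}\label{ode}
V'=\frac V{2b},\qquad\frac{e^b}b=\frac gV
\end{equation}
from a small initial value $V(0)>0$. As $0\le(\log g)'\le1/2$ and $(1-1/b)b'=(\log g)'-1/(2b)$ almost everywhere, we have $|b'|\le1$ and $|(\log V')'|\le3/(2b)\le1/4$. So the solution exists up to the time $T\le\infty$ at which $b$ reaches $b_0$. If $T<\infty$, we continue $V$ linearly beyond $T$. Up to time $T$, \eqref{Fest} and \eqref{ode} give
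\begin{equation}\label{Flog}
g=2V'e^b,\qquad\big|F(s,y)-2V'(s)\log(e^{b(s)}|y|)\big|\le C_0V'(s)\quad(0<|y|\le1).
\end{equation}

Condition \eqref{test} can be satisfied if and only if $T=\infty$ for some $V(0)$. Indeed, $T=\infty$ gives $g=V(0)\Gamma_b$. Conversely, let $\bar b$ satisfy \eqref{test}. Put $\bar V(s)=\eps\exp\int_0^sdr/(2\bar b)$, with $\eps$ so small that $g/\bar V\ge e^{b_0}e^{\bar b}/\bar b$, and take $V(0)=\eps/2$. As long as $V\le\bar V$, we have $b\ge\max\{\bar b,b_0+1\}$, so $V/\bar V$ does not increase. Therefore $V\le\bar V/2$ throughout, and $T=\infty$.

\emph{Suppose that $T=\infty$ for some $V(0)$.} Since $\log z\le z-1$ and $V'\le V\le g$, \eqref{Fest} and \eqref{Flog} show that $F(s,y)\le Cg(s)|y|$ for all $s,y$. By \eqref{sub},
\begin{equation}\label{pos}
\inf_\tau\E[\psi_g(\tau)|B_\tau|]\ge V(0)/C>0 .
\end{equation}
To obtain (S$_+$) we lower $g$. If $\int_0^\infty b^{-2}=\infty$, put $\tilde b=b+1$. Then
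\[
\frac{\Gamma_{\tilde b}(s)}{\Gamma_b(s)}\le\exp\left(1-\int_0^s\frac{dr}{2b(b+1)}\right)\to0.
\]
If the integral converges, then $b\to\infty$ because $b$ is Lipschitz. Choose a function $\eta\to\infty$ with $0\le\eta\le b/2$ and $\int_0^\infty\eta b^{-2}<\infty$, and put $\tilde b=b-\eta$. Then $\Gamma_{\tilde b}/\Gamma_b\le Ce^{-\eta}\to0$. In either case let
\[
\tilde g(s)=\sup_{r\ge0}\Gamma_{\tilde b}(r)\min\{1,e^{\theta(s-r)}\}.
\]
We have $g(r)\min\{1,e^{\theta(s-r)}\}\le g(s)$. Also $g\to\infty$, since $\Gamma_b$ cannot be bounded. Hence $\tilde g$ is finite and $\tilde g=o(g)$. It is admissible and dominates $\Gamma_{\tilde b}$, so \eqref{pos} applies to it. This proves (S$_+$).

\emph{Suppose that $T<\infty$ for all small $V(0)$.} Put $\rho=e^{b_0-b}\le1$ on $[0,T]$, and
\[
\sigma=T\wedge\inf\{s:|U_s|\le\rho(s)\},\qquad\Theta_s=V'(T)e^{s-T}(|U_s|^2-2).
\]
The process $\Theta$ is a martingale of mean zero, and $V'(T)e^{s-T}\le V'(s)$ for $s\le T$. By \eqref{Flog} and monotonicity, $F(s,y)\ge4V'(s)$ when $|y|\ge\rho(s)$. Thus on $\{\sigma>0\}$,
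\[
F(\sigma,U_\sigma)+\Theta_\sigma\ge2V'(\sigma)+V'(T)e^{\sigma-T}|U_\sigma|^2\ge e^{-b_0}g(\sigma)|U_\sigma| .
\]
The last step uses $g\rho=2e^{b_0}V'$, with $|U_\sigma|=\rho(\sigma)$ if $\sigma<T$ and $\rho(T)=1$ if $\sigma=T$. Over the whole probability space the left side has mean $V(0)$, by the equality case of \eqref{sub}. On $\{\sigma=0\}$, its absolute value and the cost $g(0)|U_0|$ both have integral at most $CV(0)$. Therefore $\E[g(\sigma)|U_\sigma|]\le CV(0)$, with $C$ independent of $V(0)$.

Apply this rule to the Brownian motion $k_0^{-1/2}B_{k_0t}$, and round the resulting stopping time of $B$ up to an integer. As $\psi$ decreases, we get a bounded time $\tau\ge k_0$ with
\[
\E[\psi(\tau)|B_\tau|]\le C\sqrt{k_0}\,V(0)+\sqrt2\,\psi(k_0).
\]
By backward induction and the Markov property, the optimal rule on a finite set of integer times uses only the walk $(B_k)$. So we may take $\tau$ to be a stopping time of the walk. Choosing $k_0$ large and then $V(0)$ small gives (S$_0$), for any $\delta<1/2-\theta$.

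\section{Sample Path Properties of the Borderline GWM Field}\label{s4}
We now show that for $n\ge2$, (S$_0$) implies (Z) and (S$_+$) implies (N). With Section \ref{s3}, this proves parts I and II. Part III is proved in the last subsection.

Let $Q_k(x)$ be the half-open dyadic cube of generation $k$, that is, of side $2^{-k}$, which contains $x$. Let $\pi_kx$ be its lower corner. We put
\[
k^*=k+\lceil4\log_2k\rceil .
\]
The map $j\mapsto j^*$ is strictly increasing, and its range omits $O(\log k)$ of the integers up to $k$.

\subsection{Dyadic covers and change of level}
Recall that Hausdorff measures can be computed, up to constants, with dyadic cubes. Give a cube of generation $k$ the cost $2^{-dk}\psi(k)$. Let $\MM_d^\psi(E)$ be the limit, as $k_0\to\infty$, of the infimal cost of covering $E$ by dyadic cubes of generations at least $k_0$. If $\phi$ has $d$-profile $\psi$, then $\HH^\phi\asymp\MM_d^\psi$. No doubling condition is needed here. Indeed, a cube of side $2^{-k}$ splits into boundedly many sets of diameter at most $2^{-k}$, and a set with diameter in $[2^{-k},2^{1-k})$ meets boundedly many such cubes.

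If $\tilde\psi=o(\psi)$, every set of $\sigma$-finite $\MM^\psi_d$-measure is $\MM_d^{\tilde\psi}$-null. A cube of side $2^{-k}$ in $\R^{n+1}$ occupies a set of heights of length $2^{-k}$, so Fatou's lemma gives
\begin{equation}\label{slice}
\MM_n^\psi(\Gr(E))=0\quad\Longrightarrow\quad\MM_{n-1}^\psi(E\cap\LL_u)=0\ \text{ for almost every }u .
\end{equation}

After adding to each cube its neighbours, a cover of a compact set has a finite subfamily covering a neighbourhood of that set. The cost grows by at most a constant factor. In particular, the vanishing of the quantities in \eqref{slice} is a measurable condition on $(Y,u)$ when $E$ is compact.

Finally, $1/S$ grows polynomially, so the Cameron--Martin space of $Y$ contains $C_c^\infty(\R^n)$. On a bounded set the laws of $Y$ and $Y+u$ are therefore equivalent. A property of $Y-u$ on a bounded set which is almost sure for one $u$ is thus almost sure for each $u$. For example, a fixed $u$ is almost surely neither the maximum nor the minimum of $Y$ on a given closed ball.

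\subsection{Vanishing measure}
Assume (S$_0$). We first construct a copy of the walk which is adapted to the dyadic cubes. For each $i$ not of the form $j^*$, take an additional independent standard Gaussian vector $Z_i'$. Put
\[
X_k(x)=\sum_{j:\,j^*\le k}Z_j(\pi_{j^*}x)+\sum_{i\le k}Z_i',
\]
where the second sum runs over these omitted $i$. For each $x$, the sequence $(X_k(x))$ has the law of $(B_k)$. Moreover $X_1,\dots,X_k$ are constant on cubes of generation $k$.

By \eqref{mom}, $\|Z_j(x)-Z_j(\pi_{j^*}x)\|_p\le C_pj^{-4}$. Also $\sum_j(1-a_j)<\infty$, and only $O(\log k)$ terms of $\nabla Y_k(x)$ and $c_0X_k(x)$ are unmatched. Hence $\|\nabla Y_k(x)-c_0X_k(x)\|_p\le C_p\log k$ for $k\ge2$. With \eqref{osc} and \eqref{tail} this gives
\[
2+2^k\osc_{Q_k(x)}Y\le C|X_k(x)|+\Xi_k(x),\qquad\|\Xi_k(x)\|_p\le C_p\log k .
\]
The left side bounds the number of dyadic cubes of generation $k$ needed to cover $\Gr(Q_k(x))$.

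Apply the stopping rule in (S$_0$) to $(X_k(x))$, obtaining $\tau(x)$. The set $\{x:\tau(x)=k\}$ is a union of cubes of generation $k$, so the cubes $Q_{\tau(x)}(x)$ partition $[0,1)^n$. Covering the graph over each of them as above costs at most
\[
\int_{[0,1)^n}\psi(\tau(x))\big(C|X_{\tau(x)}(x)|+\Xi_{\tau(x)}(x)\big)dx .
\]
Since $\psi(\tau)\le\tau^{-\delta}$, for $p>1/\delta$ the expected cost is at most
\[
C\eps+C_p\Big(\sum_{k\ge k_0}k^{-p\delta}\log^pk\Big)^{1/p}.
\]
This tends to zero as $k_0\to\infty$ and $\eps\to0$. By Fatou's lemma and stationarity, $\MM_n^\psi(\Gr(\R^n))=0$ almost surely. By \eqref{slice}, Fubini's theorem and change of level, $\MM_{n-1}^\psi(\LL_u)=0$ almost surely for each $u$. This proves (Z).

\subsection{Non-$\sigma$-finite measure}
Let $n\ge2$. Suppose that $\psi(k)\le Ck^{-\delta}$ and $\E[\psi(\tau)|B_\tau|]\ge3\eps>0$ for all $\tau$. Taking $\tau$ constant shows that $\psi(k)\ge ck^{-1/2}$. We prove that for each level $u$ and closed ball $D$, almost surely,
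\begin{equation}\label{goal}
\min_DY<u<\max_DY\quad\Longrightarrow\quad\MM_{n-1}^\psi(D\cap\LL_u)>0 .
\end{equation}
This is enough. Under (S$_+$), apply \eqref{goal} to $\tilde\psi$ and to all balls with rational centre and radius. The assertion of (N) on level sets follows from Section 4.1. Since $Y$ is almost surely nonconstant on $D$, Fubini's theorem and \eqref{slice} also give $\MM_n^{\tilde\psi}(\Gr(D))>0$, which yields the assertion on graphs.

To prove \eqref{goal} we distribute mass on the level set by a martingale of random densities, as in Kahane's multiplicative chaos \cite{Ka}. The weight will come from the stopping problem.

\emph{Construction of the mass.} Let $G(k,y)=(\psi(k)|y|-\eps)_+$. Define $A_N(N,y)=G(N,y)$ and, for $k<N$,
\[
A_N(k,y)=\min\{G(k,y),\,\E A_N(k+1,y+B_1)\}.
\]
Then $\E A_N(1,B_1)=\min_{\tau\le N}\E G(\tau,B_\tau)\ge2\eps$. As $N\to\infty$ these functions decrease to a limit $A$ with
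\[
0\le A\le G,\qquad A(k,y)\le\bar A(k,y):=\E A(k+1,y+B_1),\qquad\E A(k,B_k)\ge2\eps .
\]
Since $A(k,y)\le C|y|$, for every large $k$ there is a point $y_k$ with $|y_k|\le k$ and $A(k,y_k)\ge\eps$.

Fix such a $k>m$. For $i\ge k$ put
\[
X_i(x)=y_k+\sum_{k<l\le i}Z_{l^*}(x),\qquad M_k=\eps,\qquad M_{i+1}=M_i\,\frac{A(i+1,X_{i+1})}{\bar A(i,X_i)},
\]
with $M_{i+1}=0$ if the denominator vanishes. By induction $0\le M_i\le A(i,X_i)\le G(i,X_i)$. For each $x$, $M_i(x)$ is a martingale with $\E M_i(x)^2\le Ci^2$.

Let $p_j$ be the density of $Y(x)-Y_j(x)$, a centered Gaussian variable with variance $\asymp4^{-j}$. Define
\[
H_i(x)=M_i(x)\,p_{i^*}(u-Y_{i^*}(x)),\qquad\mu_i(E)=\int_{E\cap D}H_i(x)\,dx .
\]
The values $\xi_l(x)$ are independent of the gradients $Z_l(x)$. Hence $H_i(x)$ is a martingale for the filtration $(\FF_{i^*})$. Since $Y_{k^*}(x)$ has a density bounded uniformly in $k$,
\begin{equation}\label{cond}
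\E\big[p_{i^*}(u-Y_{i^*}(x))\mid\xi_l,\ l>k^*\big]\le C .
\end{equation}
It follows that $\E H_i(x)^2\le Ci^22^{i^*}$. Given $\FF_{i^*}$, the increments $H_{i+1}-H_i$ at two points more than $2^{-i^*}$ apart are independent and centered. Therefore
\[
\E|\mu_{i+1}(E)-\mu_i(E)|^2\le C|E\cap D|\,i^22^{-(n-1)i^*}.
\]
As $n\ge2$, the limit $\mu(E)=\lim_i\mu_i(E)$ exists almost surely for $E=D$ and for every dyadic cube $E$, and
\begin{equation}\label{var}
\E|\mu(E)-\mu_i(E)|^2\le C|E\cap D|\,i^22^{-(n-1)i^*},\qquad i\ge k,
\end{equation}
with $C$ independent of $k$.

\emph{Mass of a cube.} Put $\beta_i=2^{-(n-1)i}\psi(i)$. We claim that almost surely, for all large $i$ and all cubes $Q$ of generation $i$,
\begin{equation}\label{frost}
\mu(Q)\le C\beta_i+\Delta(Q),\qquad\text{where }\Delta\ge0\text{ and }\sum_Q\Delta(Q)<\infty .
\end{equation}
The sum extends over the cubes of all generations $i\ge k$.

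First, $|\mu(Q)-\mu_i(Q)|\le\beta_i+|\mu(Q)-\mu_i(Q)|^2/\beta_i$. By \eqref{var}, the sum of the last term over generation $i$ has mean at most $Ci^{2-4(n-1)}/\psi(i)\le Ci^{-3/2}$. We include this term in $\Delta(Q)$.

Next, call $Q$ \emph{good} if
\[
\osc_QX_i+\sup_Q\big|\nabla(Y_{i^*}-Y_{k^*})-c_0(X_i-y_k)\big|\le i^{\delta/2},
\]
and \emph{bad} otherwise. The difference inside the supremum consists of $O(\log i)$ omitted scales and of terms with the summable coefficients $1-a_l$. So by \eqref{mom} and \eqref{osc} the left side has $L^p$ norm at most $C_p\log^2i$ for every $p$, and $Q$ is bad with probability at most $Ci^{-6}$. This event and $M_i$ depend only on the $\xi_l$ with $l>k^*$. By \eqref{cond} and the Cauchy--Schwarz inequality,
\[
\E[\mu_i(Q);Q\text{ bad}]\le C|Q\cap D|\,i^{-2}.
\]
So for bad cubes we may include $\mu_i(Q)$ in $\Delta(Q)$ as well.

Finally, let $Q$ be good with $\mu_i(Q)>0$. Choose $x_0\in Q$ with $M_i(x_0)>0$, and put $w=X_i(x_0)$ and $\nu=w/|w|$. The definition of $G$ gives $|w|\ge\eps/\psi(i)\ge ci^\delta$. Once $i$ is large in terms of $k$ and $\sup_D|\nabla Y_{k^*}|$, we have on $Q\cap D$
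\[
M_i\le2\psi(i)|w|,\qquad\partial_\nu Y_{i^*}\ge c_0|w|/2 .
\]
The set $Q\cap D$ is convex and $p_{i^*}$ has integral one. So the integral of $H_i$ along any chord of $Q\cap D$ parallel to $\nu$ is at most $4\psi(i)/c_0$. Thus $\mu_i(Q)\le C\beta_i$, and \eqref{frost} follows.

Suppose that finitely many distinct dyadic cubes cover a neighbourhood of $D\cap\LL_u$. On the rest of $D$, $|Y-u|$ is bounded away from zero. There $H_i\to0$ uniformly, by \eqref{crude} and the Gaussian decay of $p_{i^*}$. Hence $\mu(D)\le\sum\mu(Q)$, the sum being over the cover. Letting the smallest generation tend to infinity in \eqref{frost}, we obtain
\begin{equation}\label{low}
\mu(D)\le C\MM_{n-1}^\psi(D\cap\LL_u)\qquad\text{almost surely}.
\end{equation}

\emph{Positivity of the mass.} We now let the starting index $k$ vary, and write $\mu^{(k)}$. On the event in \eqref{goal} there are $\eta>0$ and two balls of equal radius in $D$, with $Y<u-2\eta$ on one and $Y>u+2\eta$ on the other. For large $k$, $Y_{k^*}$ crosses $[u-\eta,u+\eta]$ on each segment joining corresponding points of these balls. The integral of $p_{k^*}(u-Y_{k^*})|\nabla Y_{k^*}|$ along such a segment is then at least $1/2$. By \eqref{crude},
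\[
\liminf_{k\to\infty}k^3\mu_k^{(k)}(D)=\eps\liminf_{k\to\infty}k^3\int_Dp_{k^*}(u-Y_{k^*}(x))\,dx>0 .
\]
On the other hand, \eqref{var} and the Borel--Cantelli lemma give $|\mu^{(k)}(D)-\mu_k^{(k)}(D)|\le2^{-k/4}$ for all large $k$. So $\mu^{(k)}(D)>0$ for some $k$, and \eqref{low} proves \eqref{goal}.

\subsection{Exact gauge in dimensions one and two}
Let $n\le2$. The slope walk is now recurrent, and the graph is nearly horizontal at some arbitrarily small scales. More precisely, we show in the appendix that for each $x$, almost surely,
\begin{equation}\label{flat}
\Omega(x):=\liminf_{k\to\infty}\ 2^k\sup_{|x'-x|\le2^{-k}}|Y(x')-Y(x)|=0 .
\end{equation}
By stationarity we can therefore choose increasing integers $k_i\ge2^i$ such that, for every $x$,
\begin{equation}\label{ki}
\PP\{\osc_{Q_k(x)}Y>2^{-k}\text{ for all }k\in[i,k_i]\}\le i^{-6}.
\end{equation}
Put $r_i=2^{-k_i}$ and $\eps_i=i^2k_i^{-1/2}$, and define
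\[
\phi_*(r)=\min\Big\{r^n,\ \inf_i\eps_ir_i^n\max\{1,r/r_i\}^{n+1}\Big\}.
\]
The $i$-th term of the infimum is always at least $\eps_ir^n$. It is at least $r^n$ unless $r_i/k_i\le r\le k_ir_i$. Hence $\phi_*$ is a continuous gauge, and $\phi_*(2r)\le2^{n+1}\phi_*(r)$. Consider the Borel measure $\mathfrak m(E)=\HH^{\phi_*}(\Gr(E))$ on $\R^n$.

\emph{Upper bound.} Fix a dyadic cube $Q_0$ of side at most one, and a large $i$. Among its dyadic subcubes $Q$ of generations $k\in[i,k_i]$ with $\osc_QY\le2^{-k}$, take the maximal ones. The graphs over them have total $\phi_*$-cost at most $2^n|Q_0|$. The remainder $E_i$ of $Q_0$ is a union of cubes of generation $k_i$. Covering $\Gr(E_i)$ by cubes of that generation costs at most
\[
C\eps_i\int_{E_i}\big(1+2^{k_i}\osc_{Q_{k_i}(x)}Y\big)dx .
\]
By \eqref{osc} and \eqref{tail}, the integrand has $L^2(\PP)$ norm at most $Ck_i^{1/2}$. By \eqref{ki}, the expected cost is thus at most $C\eps_ik_i^{1/2}i^{-3}=C/i$. Fatou's lemma shows that almost surely $\mathfrak m(Q_0)\le2^n|Q_0|$ for all $Q_0$. In particular, $\mathfrak m$ vanishes on Lebesgue null sets.

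By Fubini's theorem, almost surely $\Omega(x)=0$ for almost every $x$. Let $O$ be bounded and open, and let $\eta>0$. Vitali's covering theorem covers almost all of $O$ by disjoint closed balls in $O$, of arbitrarily small radii $r$, over each of which the graph has diameter at most $2(1+\eta)r$. A ball of radius $r$ has volume $v_n(2r)^n$, and $\phi_*(r)\le r^n$. So $\mathfrak m(O)\le(1+\eta)^n|O|/v_n$. By outer regularity, $\mathfrak m(E)\le|E|/v_n$ for every Borel set $E$.

\emph{Lower bound.} Fix $x$, and let $D_i$ be the ball of radius $k_ir_i$ about $x$. Write $j=k_i^*$. Almost surely, for all large $i$,
\[
|\nabla Y_j(x)|\ge i^{-3/2}k_i^{1/2},\qquad\osc_{D_i}\nabla Y_j\le k_i^{1/4},\qquad\sup_{D_i}|Y-Y_j|\le r_i/k_i .
\]
Indeed, the first inequality fails with probability $O(i^{-3/2})$. The other two fail with summable probabilities, by \eqref{osc}, \eqref{tail} and $k_i\ge2^i$. For large $i$, the derivative of $Y_j$ in the direction of $\nabla Y_j(x)$ is therefore at least $\frac12i^{-3/2}k_i^{1/2}$ on $D_i$. Integrating along lines in this direction gives, for $r_i/k_i\le r\le k_ir_i$,
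\[
L(x,r):=\big|\{x':|x'-x|\le r,\ |Y(x')-Y(x)|\le r\}\big|\le Ci^{-1/2}\eps_ir^n .
\]
Let $G_\eta$ be the set of $x$ such that $L(x,r)\le v_n\phi_*(r)$ whenever $r<\eta$ and $\phi_*(r)<r^n$. The last estimate and Fubini's theorem show that almost surely $G_\eta$ increases to a set of full measure as $\eta\downarrow0$.

If $A\subset\R^{n+1}$ has diameter $r<\eta$, the set $\{x\in G_\eta:(x,Y(x))\in A\}$ has outer measure at most $v_n\phi_*(r)$. This follows from the isodiametric inequality if $\phi_*(r)=r^n$, and from the definition of $G_\eta$ otherwise. Summing over a cover of $\Gr(E)$ and letting $\eta\downarrow0$ gives $|E|\le v_n\mathfrak m(E)$. This proves part III.

\section{Application to Whittle's Field}\label{s5}
Whittle's field \cite{Wh} is the case $n=2$, $\alpha=1$, $\gamma=2$. Its covariance is $|x|K_1(\lambda|x|)/(4\pi\lambda)$, where $K_1$ is the modified Bessel function. The computation below applies equally to every planar GWM field with $\alpha\gamma=2$. For large $s$ let
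\[
g_\beta(s)=\exp\left(2\sqrt s-\frac{\beta\sqrt s}{\log^2s}\right).
\]
This function is admissible. We show that \emph{\textup{(N)} holds for $\beta\le1$ and \textup{(Z)} holds for $\beta>1$}.

Put $\ell=\log s$, and denote $d/d\ell$ by a dot. If $v'=1/(2b)$ and $v=\sqrt s\,(1+y)$, then
\begin{equation}\label{ric}
1+y+2\dot y=\sqrt s/b .
\end{equation}

For $\beta\le1$, take $y=-\ell^{-1}(1+1/\log\ell)$ and define $b$ by \eqref{ric} for large $s$, with $b=1$ elsewhere. Then
\[
\frac{b+v}{\sqrt s}=2+y^2-2\dot y+O(\ell^{-3})=2-\frac1{\ell^2}-\frac1{\ell^2\log^2\ell}+O(\ell^{-3}).
\]
Since $\log\Gamma_b\le b+v+C$, condition \eqref{test} holds.

For $\beta>1$, suppose that $b$ satisfies \eqref{test}, and let $v(s)=\int_0^sdr/(2b)$. Then $b-\log b+v\le\log g_\beta+C$, so $b=O(\sqrt s)$. Fix $\beta'\in(1,\beta)$ and put $q=y+\beta'\ell^{-2}$. For large $s$ we obtain $0<b\le\sqrt s\,(1-q)$. By \eqref{ric}, almost everywhere,
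\[
2\dot y\ge\frac{\beta'}{\ell^2}+\frac{q^2}{1-q}.
\]
Thus $y$ is eventually increasing, with $-1\le y<1$. Its limit must be $0$, since otherwise $\dot y$ would be bounded below by a positive constant. Hence $z=-\ell y$ is positive and $q\to0$. But
\[
\ell\dot z\le z-\frac{\beta'}2-\frac{(z-\beta'/\ell)^2}{2(1-q)}\le\frac{\beta'}\ell+\frac{1-q-\beta'}2\longrightarrow\frac{1-\beta'}2<0 .
\]
This forces $z\to-\infty$, a contradiction.

By comparison with $g_\beta$, the gauge
\[
r^2\left(\log\tfrac1r\right)^{-1/2}\exp\left(a\sqrt{\log\log\tfrac1r}\right)
\]
gives Whittle's surface measure zero when $a<2$, and non-$\sigma$-finite measure when $a\ge2$. With $r$ in place of $r^2$, the same holds for the level set at any fixed height, in every open set that it meets.

\section{Concluding Remarks}
In the borderline case, the graph of the GWM field has dimension $n$ for every $n$, but its Hausdorff measures distinguish $n\le2$ from $n\ge3$. The tests in parts I and II do not involve $\alpha$ or $\lambda$. In this respect the separation of roughness from memory observed in \cite{LT} persists at the level of gauges. In the plane, the Vitali covers of Section 4.4 show that the graph over some set of full Lebesgue measure has $\sigma$-finite area. The non-$\sigma$-finite measure in part II therefore lies over a Lebesgue null set, which explains why an oscillating gauge can be exact.

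Several questions are not settled here. The statements on level sets concern one fixed level at a time. The planar test is restricted to admissible $g$, and part III shows that some restriction is needed for the dichotomy to hold. Finally, the scales $k_i$ in $\phi_*$ were obtained from a qualitative recurrence statement, and it would be of interest to make them explicit.

\appendix
\section{Derivations of formulas \eqref{dec}, \eqref{Fest} and \eqref{flat}}
\noindent 1. We derive \eqref{dec}. Let $K$ be the convolution square of a nonzero real smooth radial function supported in the ball of radius $1/2$. Its Fourier transform $\hat K\ge0$ is a radial Schwartz function. Normalize $K$ so that $t^{n+1}\hat K(t)$ is the density of a random variable $\rho>0$. Let $\xi$ have covariance $\int_{1/2}^1rK(x/r)\,dr$.

Put $w(r)=a_j^2$ on $(2^{-j-1},2^{-j}]$ for $j\ge1$, and $w(r)=0$ for $r>1/2$. Then $\sum a_j\xi_j$ has spectral density $(2\pi)^{-n}\Phi$, where
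\[
\Phi(\omega)=\int_0^\infty w(r)r^{n+1}\hat K(r|\omega|)\,dr=|\omega|^{-n-2}\,\E w(\rho/|\omega|).
\]
Write $\Lambda=4^{\alpha m}$ and $z=|\omega|^{-2\alpha}$. Since $\min\{1,\Lambda r^{2\alpha}\}\le1-w(r)\le4\Lambda r^{2\alpha}$,
\[
1-4\Lambda z\,\E\rho^{2\alpha}\le|\omega|^{n+2}\Phi(\omega)\le1-\E\min\{1,\Lambda z\rho^{2\alpha}\}.
\]
On the other hand, because $2\alpha\gamma=n+2$,
\[
1-\gamma\lambda^2z\le(2\pi)^n|\omega|^{n+2}S(\omega)=(1+\lambda^2z)^{-\gamma}\le1 .
\]
Let $z_0=1/(2\gamma\lambda^2)$. For large $m$ we have $\E\min\{1,\Lambda z_0\rho^{2\alpha}\}\ge1/2$. Concavity in $z$ then gives $\Phi\le(2\pi)^nS$ for $z\le z_0$. For $z\ge z_0$ the same holds when $m$ is large, because $S$ is bounded below there and $\sup\Phi\le C2^{-m(n+2)}$.

Fix such an $m$. The function $S-(2\pi)^{-n}\Phi$ is radial, nonnegative, bounded and $O(|\omega|^{-n-2-2\alpha})$. Take it as the spectral density of $R$. It has a finite moment of order $2+\alpha$, so $R$ has a $C^1$ version. The series in \eqref{dec} converges locally uniformly by \eqref{mom}, and the sum has spectral density $S$.

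\medskip\noindent 2. We derive \eqref{Fest}. Let $0<|y|\le1$. The range $r\ge1$ contributes $O(V'(s))$ to the integral defining $F$. For $r\le1$ we have $V'(s+r)=V'(s)(1+O(r))$ and $\kappa_r\le C/r$. The substitution $t=e^r-1$ gives
\[
\int_0^1\kappa_r(y)\,dr=\int_0^{e-1}e^{-|y|^2/(2t)}\frac{dt}t=-2\log|y|+O(1),
\]
which proves the first estimate. For the second, use
\[
1-\kappa_r(y)\le\min\Big\{1,\frac{|y|^2}{2(e^r-1)}\Big\}\le\frac{|y|}{\sqrt{e^r-1}}
\]
and $V'(s+r)\le e^{r/4}V'(s)$.

\medskip\noindent 3. We derive \eqref{flat}, taking $x=0$. Since $R$ is $C^1$, almost surely and uniformly in $|y|\le1$,
\[
2^k[Y(2^{-k}y)-Y(0)]=y\cdot\nabla Y_k(0)+\sum_ja_j\zeta_{j,k}(y)+o(1),
\]
where
\[
\zeta_{j,k}(y)=2^k[\xi_j(2^{-k}y)-\xi_j(0)]-1_{\{j\le k\}}\,y\cdot\nabla\xi_j(0).
\]
For fixed $k$ the variables $\sup_{|y|\le1}|\zeta_{j,k}|$ are independent. Their laws depend only on $l=j-k$, and their means are $O((1+|l|)2^{-|l|})$ by \eqref{mom}. Each is the norm of a centered Gaussian element of a separable Banach space, and so is smaller than any given positive number with positive probability. Consequently, for $\eps>0$, the event $\sup_{|y|\le1}|\sum_ja_j\zeta_{j,k}|\le\eps$ has probability bounded below uniformly in $k$.

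Let $E_k$ be the intersection of this event with the event that all coordinates of $\nabla Y_k(0)$ lie in $[-\eps,\eps]$. The Khatri--\v{S}id\'ak inequality \cite{Kh,Si} states that a symmetric convex set and a symmetric slab are positively correlated under a centered Gaussian measure. Using it for the first bound, and the independent increments of $\nabla Y_k(0)$ for the second, we get for $m<k<l$
\[
\PP(E_k)\ge c_\eps k^{-n/2},\qquad\PP(E_k\cap E_l)\le C_\eps k^{-n/2}(l-k)^{-n/2}.
\]
As $n\le2$, the series $\sum\PP(E_k)$ diverges. The Kochen--Stone lemma \cite{KS} gives
\[
\PP(E_k\text{ infinitely often})\ge\limsup_{N\to\infty}\frac{\big(\sum_{m<k\le N}\PP(E_k)\big)^2}{\sum_{m<k,l\le N}\PP(E_k\cap E_l)}>0 .
\]
Hence $\PP\{\Omega(0)\le3\eps\}>0$.

Since $Y_k$ is $C^1$, $\Omega(0)$ is a function of $\nabla Y_k(0)$ and $(\xi_j)_{j>k}$. Let $f_k(y)$ be the probability that this function is at most $3\eps$ when its first argument is $y$. Then $f_k(y)=\E f_l(y+\nabla Y_l(0)-\nabla Y_k(0))$ for $l>k$. The total variation distance between two fixed translates of this Gaussian increment tends to zero as $l\to\infty$. So $f_k$ is constant, and the event $\{\Omega(0)\le3\eps\}$ is independent of every $\FF_k$. Its probability is therefore one. Letting $\eps\to0$ proves \eqref{flat}.

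\end{document}
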